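# Distributed Estimation against a Moving Adversary: Minimax Rates for Every Observation Matrix and Reporting Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

A server estimates a vector from noisy scalar measurements that $N$ workers report intermittently, each along its own direction. The published rate for this problem is $O(\sqrt{N/n})$ after $n$ messages. It assumes a fixed set of $m$ adversarial workers, uniform polling, and a null-space condition on the observation matrix. We remove these three assumptions. Our adversary corrupts $m$ workers on average and may break into workers $J$ times. For every identifiable matrix, every schedule and every norm, we determine the minimax error up to universal constants over a wide range of $J$. The answer is governed by an explicit function that counts the break-ins needed to disguise a shift of the target. Under the earlier sampling and matrix assumptions, we also give an online method with the optimal error $O(\sqrt{(1+J)/n})$. Neither estimator needs to know $J$. We illustrate the results on network tomography.

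## 1 Introduction

In many distributed systems, no single worker observes the whole quantity of interest. Network tomography is a standard example: each monitor sees the total delay along one path, and a server infers link delays from reports that arrive one at a time. Honest reports then have different means, so a false report cannot be exposed simply by comparing it with the others.

Building on Fawzi et al. [2014], Ganesh et al. [2023] proposed a two-timescale sign algorithm for this setting. Our starting point is Theorem 2.3 of Thoppe et al. [preprint], which bounds the error of that algorithm by $O(\sqrt{N/n})$. Roy et al. [2026] extend the analysis to other stepsizes and to synchronous updates, with the same asynchronous order. Chen et al. [2018] prove almost sure rates for a related decentralized estimator. All these guarantees concern a fixed set of compromised workers.

Over a long deployment, however, workers are attacked and repaired, and every one of them may be compromised at some point. This is the mobile adversary of Ostrovsky and Yung [1991]. The closest statistical result we know is that of Dorfman et al. [2024], who nearly retain the static learning rate when identities change in $O(\sqrt T)$ of $T$ rounds. Their workers are synchronous, sample a common distribution, and have bounded noise. He et al. [2020] allow heterogeneous sensors and a changing attacked set, and bound the filtering error under bounded noise. Neither work gives the statistical cost of mobility for heterogeneous measurements.

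We make two contributions. First, we find the minimax error against a moving adversary for each observation matrix and each schedule separately, up to universal constants (Theorem 2.2). The noise needs only a finite variance, and the matrix needs only to make the target identifiable. Second, we return to the setting of Thoppe et al. and give an online algorithm that keeps the order of their bound through $N$ break-ins. After one least-squares correction, it has the optimal order for any number of break-ins (Theorem 2.4). In contrast, $N$ break-ins by a single intruder defeat the two-timescale algorithm (Proposition 4.1).

## 2 Setup, algorithm, and main result

**Setup**: Let $A\in\mathbb R^{N\times d}$ be known, with rows $a_i^\top$, and let $\mu\in\mathbb R^d$ be unknown. At each time $t\in[n]$, worker $i_t$ sends a message $Y_t$. An uncorrupted message equals $a_{i_t}^\top\mu+\xi_t$. The error $\xi_t$ is defined at every time, even if the message is later overwritten. Write $P_i=\{t\le n:i_t=i\}$, $n_i=|P_i|$, and $n_{\min}=\min_i n_i$.

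The adversary sees the schedule and all the errors, may randomize, and overwrites the messages in a set $B\subseteq[n]$. We measure this set in two ways. Its *load* is

$$\operatorname{load}(B)=\sum_{i=1}^N\frac{|B\cap P_i|}{n_i}.$$

A *run* is a maximal string of consecutive messages of one worker that lie in $B$, and $\operatorname{run}(B)$ is the total number of runs. Each run represents one break-in. Let $m\ge1$ be a known bound on the load. We make two assumptions.

$\mathcal A_1$. ***Noise***: Given the schedule, the $\xi_t$ are independent and centered, with variances at most a known $s^2>0$.

$\mathcal A_2$. ***Identifiability***: For every $u\ne0$, the vector $Au$ has more than $2m$ nonzero entries.

**Remark 2.1.** *A fixed set of $m$ adversarial workers has load at most $m$ and at most $m$ runs. Even against such an adversary, $\mathcal A_2$ is necessary for consistent estimation [Fawzi et al., 2014].*

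Our online result uses the following stronger assumptions, with $m$ an integer. Apart from $\mathcal A_3'$, which lets the adversary move, they describe the setting of Thoppe et al. Let $(\mathcal F_t)$ be the history, including the adversary's randomness.

$\mathcal A_1'$. ***Sampling***: The index $i_t$ is uniform on $[N]$ and $X_t$ is a copy of a random vector $X$ with mean $\mu$. They are independent of each other and of $\mathcal F_{t-1}$. Further, $\xi_t=a_{i_t}^\top(X_t-\mu)$ and $\operatorname{Var}(a_i^\top X)\le s^2$ for all $i$.

$\mathcal A_2'$. ***Null-space condition***:
$$\eta:=\min_{|S|=m}\ \min_{\|u\|=1}\frac1N\Big(\sum_{i\notin S}|a_i^\top u|-\sum_{i\in S}|a_i^\top u|\Big)>0.$$

$\mathcal A_3'$. ***Causal adversary***: At time $t$, the adversary holds an $\mathcal F_{t-1}$-measurable set $S_t$ of at most $m$ workers, and $B=\{t\le n:i_t\in S_t\}$. The message $Y_t$ is $\mathcal F_t$-measurable. With $S_0=\emptyset$, the number of break-ins is $J_n=\sum_{t\le n}|S_t\setminus S_{t-1}|$.

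$\mathcal A_4'$. ***Projection set***: $\mathcal X$ is compact and convex, and contains $\mu$.

**Algorithm**: We keep the sign step of Ganesh et al. [2023] and replace their running averages by averages that are checked against later messages. Let $\operatorname{clip}_\lambda$ denote projection onto $[-\lambda,\lambda]$. For a finite real sequence $z$, set $b_0=0$ and

$$b_k=\operatorname{clip}_\lambda(b_{k-1}+z_k),\qquad o_k=b_{k-1}+z_k-b_k,\qquad V_\lambda(z)=\sum_k|o_k|. \tag{1}$$

For a sequence of length at most $L$, define

$$T_L(z)=\max_{h\in\mathbb Z_{\ge0}:\,4^h\le L}\ \frac{V_{\lambda_h}(z)}{2^hs\sqrt L},\qquad \lambda_h=2^{-h}s\sqrt L .$$

> **Algorithm 1: Online estimation against a moving adversary**
>
> **Input**: $A$, $s$, $\mathcal X$, and $x_0\in\mathcal X$. For each worker $i$, set $L_i=1$ and let the list $z_i$ be empty.
>
> **for** $t=1,2,\dots$
> 1. Poll $i=i_t$ and receive $Y_t$. If $L_i=1$, set $c_i\leftarrow Y_t$.
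> 2. Append $Y_t-c_i$ to $z_i$.
> 3. If $T_{L_i}(z_i)>18$, raise an *alarm*: set $y_t\leftarrow Y_t$ and $L_i\leftarrow1$, and empty $z_i$.
> 4. Otherwise, set $y_t\leftarrow c_i$. If $z_i$ has $L_i$ entries, also set $c_i\leftarrow c_i+\operatorname{mean}(z_i)$ and $L_i\leftarrow2L_i$, and empty $z_i$.
> 5. Set $x_t=\Pi_{\mathcal X}\big(x_{t-1}+t^{-1/2}a_i\operatorname{sign}(y_t-a_i^\top x_{t-1})\big)$.

By (1), the lists need not be stored. The algorithm keeps $O(\log n)$ numbers per worker, and each step costs $O(d+\log n)$ operations and one projection. Recursion (1) is the play operator, which is closely tied to truncated variation [Ghomrasni and Łochowski, 2013, Bednorz and Łochowski, 2015]. Monitoring cumulative sums goes back to Page [1954], and adaptive restarts of an average appear in Baby and Wang [2019].

**Main result**: For $I\in[0,\infty)^N$ and $\theta>0$, let

$$h(\theta,I)=\theta\Big[\sum_{i=1}^N\big(1-e^{-I_i/\theta}\big)-2m\Big],\qquad \Phi(I)=\sup_{\theta>0}h(\theta,I).$$

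The function $\Phi$ is positively homogeneous and 1-Lipschitz in the $\ell_1$ norm. It is positive exactly when $I$ has more than $2m$ nonzero entries, and the supremum is then attained. Define the *disguise cost* of a shift $u\in\mathbb R^d$ by

$$\mathcal C(u)=\Phi(I(u)),\qquad I_i(u)=\frac{n_i(a_i^\top u)^2}{s^2}. \tag{2}$$

For an arbitrary norm $\|\cdot\|_*$, put

$$\Omega=\max_{u\neq0}\frac{\|u\|_*}{\sqrt{\mathcal C(u)}},\qquad \Lambda=\max_{u\ne0}\frac{\sum_iI_i(u)}{\mathcal C(u)}\ge1,\qquad \kappa=d\ln(34\Lambda\sqrt d).$$

These are finite when $\mathcal A_2$ holds and $n_{\min}\ge1$. The number $\Lambda$ depends on the schedule only through the proportions $n_i/n$.

Finally, the minimax error $r^*(J)$ is the infimum of all $r$ for which some estimator satisfies $\mathbb P(\|\hat x-\mu\|_*>r)\le1/3$. The guarantee must hold for all $\mu$, all noise laws obeying $\mathcal A_1$, and all adversaries with $\operatorname{load}(B)\le m$ and $\operatorname{run}(B)\le J$.

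**Theorem 2.2 (Main result).** *Suppose $\mathcal A_1$ and $\mathcal A_2$ hold, and fix any schedule with $n_{\min}\ge1$.*

*(i) There is an estimator $\hat x$, using only the messages, the schedule, $A$, $m$ and $s$, with the following property. For each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$\min\Big\{\mathcal C(\hat x-\mu),\frac{n_{\min}}{\Lambda}\Big\}\le640\Big(4\operatorname{run}(B)+2m+\kappa+10+\ln\frac1\varepsilon\Big) \tag{3}$$

*simultaneously for all corruptions of load at most $m$.*

*(ii) If $\max\{200m,\kappa,16000\}\le J\le n_{\min}/(3600\Lambda)$, then, for every norm,*

$$\frac1{20}\,\Omega\sqrt J\ \le\ r^*(J)\ \le\ 60\,\Omega\sqrt J. \tag{4}$$

**Remark 2.3.** *One estimator attains (4) for all these $J$ and all norms. The theorem allows non-integer $m$. Under $\mathcal A_1'$ and $\mathcal A_3'$, the martingale strong law gives $\operatorname{load}(B)\le m+o(1)$ almost surely. Part (i) therefore eventually applies to causal adversaries with $m+1/4$ in place of $m$, a change that leaves $\mathcal A_2$ intact.*

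For the online result, we adopt the notation of Thoppe et al.:

$$f(x)=\frac{\|A(x-\mu)\|_1}{N},\quad \bar A=\max_i\|a_i\|,\quad K=1+\frac{2m\bar A}{N\eta},\quad D=\max_{x\in\mathcal X}\|x-x_0\|.$$

Also let $\bar x_n=n^{-1}\sum_{t=0}^{n-1}x_t$ and $\bar J=\min\{\mathbb EJ_n,\ nm/N\}$.

**Theorem 2.4 (Online estimation).** *Suppose $\mathcal A_1'$–$\mathcal A_4'$ hold.*

*(i) For every $n\ge1$, Algorithm 1 satisfies*

$$\mathbb Ef(\bar x_n)\le\frac1n\sum_{t=0}^{n-1}\mathbb Ef(x_t)\le K\,\frac{2D^2+\bar A^2+600\,s\sqrt{N+\bar J}}{\sqrt n}. \tag{5}$$

*(ii) From $\bar x_n$ and each worker's message count and sum, one sort and one least-squares solve give an estimate $x_n^+$ such that*

$$f(x_n^+)\le C\sqrt{(1+\bar J)/n}$$

*with probability at least $0.9$. Here $C$ depends only on $\bar A,\eta,D,s$. The computation does not use $\bar J$.*

*(iii) Let $n\ge N$, $0<J\le nm/N$, and $\operatorname{diam}\mathcal X\ge s/\bar A$. For every estimator $\hat x$, there is an instance with $\mathbb EJ_n\le J$ on which $f(\hat x)\ge\frac{\eta s}{4\bar A}\sqrt{J/n}$ with probability at least $1/2$.*

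**Remark 2.5.** *Thoppe et al. treat the case of constant $S_t$. Their bound has order $K(D^2+\bar A^2+C_y)\sqrt{N/n}$, and their constant $C_y$ is a valid choice of $s$. Thus (5) recovers their bound, up to a constant, for as many as $N$ break-ins. When $\bar A,\eta,D,s$ are held fixed, parts (ii) and (iii) match for $\bar J\ge1$, with no factor $\sqrt N$. In particular, for fixed $N$, consistency against a budget of $J$ break-ins is possible exactly when $J=o(n)$.*

## 3 Proof of our main result

We first prove Theorem 2.2 in full. We then derive Theorem 2.4(i) from one lemma, whose proof is in Appendix A together with that of part (ii). Part (iii) is proved in Appendix B.

For Theorem 2.2, dividing $A$ and the messages by $s$ lets us take $s=1$. The estimator cuts each worker's messages into $\theta$ blocks and gives every block a bounded vote. The adversary reaches at most $m\theta+2\operatorname{run}(B)$ blocks, and optimizing $\theta$ separately for each alternative produces (2). The exponential bound for truncated samples follows Catoni [2012]. Bounded odd transforms of likelihood-type ratios, and their use in pairwise comparisons, come from $\rho$-estimation [Baraud et al., 2017, Baraud and Birgé, 2018].

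For $\delta\in[-1,1]$ and $e\in\mathbb R^b$, define the vote

$$\varphi_\delta(e)=\tanh\Big(\frac12\sum_{j=1}^b\operatorname{clip}_1\Big(\frac{\delta(e_j-\delta/2)}5\Big)\Big).$$

**Lemma 3.1.** *(a) If the $e_j$ are independent and centered with variances at most $1$, then*
$$\mathbb E\exp\big(\varphi_\delta(e)+1-e^{-b\delta^2/40}\big)\le1.$$
*(b) If $\delta$ lies between $0$ and $v$, then $\varphi_\delta(e)+\varphi_{-\delta}(e-v\mathbf 1)\ge0$ for every $e$.*

*Proof.* (a) For every real $w$, we have $\exp(\operatorname{clip}_1w)\le1+w+w^2$. With $w=\delta(e_j-\delta/2)/5$, we have $\mathbb Ew=-\delta^2/10$ and $\mathbb Ew^2\le\delta^2/20$. So the argument $U$ of $\tanh$ satisfies $\mathbb Ee^{2U}\le e^{-2y}$, where $y=b\delta^2/40$.

The function $g(z)=\exp\frac{z-1}{z+1}$ is increasing and concave on $[0,\infty)$, since $g''(z)=-4zg(z)/(1+z)^4$. By Jensen's inequality,
$$\mathbb Ee^{\tanh U}=\mathbb Eg(e^{2U})\le g(e^{-2y})=e^{-\tanh y}.$$
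Finally, $\tanh y=1-2/(1+e^{2y})\ge1-e^{-y}$.

(b) For each $j$, the two arguments of $\operatorname{clip}_1$ add up to $\delta(v-\delta)/5\ge0$. Both $\operatorname{clip}_1$ and $\tanh$ are odd and nondecreasing. □

For a vector $\delta\in\mathbb R^N$, let

$$H_\delta=\max_{\theta\in\{1,\dots,n_{\min}\}}h\big(\theta,(n_i\delta_i^2/80)_i\big),$$

and let $\theta_\delta$ be the smallest maximizer. Both are unchanged when $\delta$ is replaced by $-\delta$.

**Lemma 3.2.** *Let $1\le Q\le n_{\min}/\Lambda$. There is a set $\mathcal D_Q=-\mathcal D_Q\subset[-1,1]^N$ of at most $e^\kappa$ vectors with the following property. Whenever $\mathcal C(u)\ge Q$, some $\delta\in\mathcal D_Q$ has every $\delta_i$ between $0$ and $a_i^\top u$, and satisfies $H_\delta\ge Q/160-2m$.*

*Proof.* Let $M=\sum_in_ia_ia_i^\top$, which is positive definite, and write $\|u\|_M^2=u^\top Mu$. Cover the ellipsoid $\{\|u\|_M^2\le\Lambda Q\}$ by closed $M$-balls of radius $\rho=\sqrt{Q/(64\Lambda d)}$ with centers in the ellipsoid. By the usual volume bound, $(1+16\Lambda\sqrt d)^d$ balls suffice.

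For each ball, let $\delta_i$ be the point nearest to zero in the interval $\{a_i^\top w:w\text{ in the ball}\}$. Comparison with the center gives

$$\sum_in_i\delta_i^2\le\Lambda Q\le n_{\min}, \tag{6}$$

so $|\delta_i|\le1$. Let $\mathcal D_Q$ consist of these vectors and their negatives. Its size is at most $e^\kappa$.

Given $u$, shrink it to a multiple $u'$ with $\mathcal C(u')=Q$. Then $u'$ lies in the ellipsoid. Take the vector $\delta$ of a ball containing $u'$. Each $\delta_i$ lies between $0$ and $a_i^\top u'$, and differs from the latter by at most $2\rho(a_i^\top M^{-1}a_i)^{1/2}$. Since $\sum_in_ia_i^\top M^{-1}a_i=d$, the Cauchy–Schwarz inequality gives

$$\sum_in_i\big((a_i^\top u')^2-\delta_i^2\big)\le4\rho\sqrt{\Lambda Qd}=Q/2.$$

Hence $\Phi((n_i\delta_i^2/80)_i)\ge Q/160$. A real maximizer $\theta$ has $h>0$, so $2m\theta\le n_{\min}$ by (6), and $\lceil\theta\rceil\le n_{\min}$. Each map $\theta\mapsto\theta(1-e^{-I_i/\theta})$ is nondecreasing. Rounding $\theta$ up therefore lowers $h$ by at most $2m$. □

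*Proof of Theorem 2.2(i).* The claim is trivial if $n_{\min}<\Lambda$, so assume otherwise. A *test* is a pair $(k,\delta)$ with $k\in\mathbb Z_{\ge0}$, $2^k\le n_{\min}/\Lambda$ and $\delta\in\mathcal D_{2^k}$. For such a test, put the $j$-th message of worker $i$ in block $\lceil j\theta_\delta/n_i\rceil$ of that worker. Every block has at least $\lfloor n_i/\theta_\delta\rfloor\ge n_i/(2\theta_\delta)$ messages. Define

$$\Psi_\delta(x)=\sum_{i=1}^N\ \sum_{\text{blocks }\beta\text{ of }i}\varphi_{\delta_i}\big((Y_t-a_i^\top x)_{t\in\beta}\big),$$

$$W(x)=\max_{(k,\delta)}\big[\Psi_\delta(x)+H_\delta-\kappa-k-1\big].$$

The function $W$ is bounded and continuous. Let $\hat x$ be the first point, in a fixed enumeration of $\mathbb Q^d$, with $W(\hat x)\le\inf W+1$.

We first bound $W(\mu)$. Let $\Psi_\delta^\circ$ be the value of $\Psi_\delta(\mu)$ on the uncorrupted messages. By Lemma 3.1(a) and the independence of the blocks,
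$$\mathbb E\exp(\Psi_\delta^\circ+H_\delta+2m\theta_\delta)\le1.$$
Summing over tests shows that $\mathbb Ee^Z\le\sum_{k\ge0}e^{-k-1}\le1$, where

$$Z=\max_{(k,\delta)}\big[\Psi_\delta^\circ+H_\delta+2m\theta_\delta-\kappa-k-1\big].$$

Thus $Z\le\ln(1/\varepsilon)$ with probability at least $1-\varepsilon$. This event does not depend on the corruption.

A run of $\ell$ messages of worker $i$ meets at most $\theta_\delta\ell/n_i+2$ blocks. So $B$ meets at most $m\theta_\delta+2\operatorname{run}(B)$ blocks, and it changes the vote of each by at most $2$. Therefore

$$W(\mu)\le Z+4\operatorname{run}(B). \tag{7}$$

We may assume that the left side of (3) is at least $1$. Choose $Q=2^k$ so that it lies in $[Q,2Q)$, and apply Lemma 3.2 to $u=\hat x-\mu$. For the resulting $\delta$, Lemma 3.1(b) gives $\Psi_\delta(\mu)+\Psi_{-\delta}(\hat x)\ge0$. Hence

$$2\Big(\frac Q{160}-2m-\kappa-k-1\Big)\le W(\mu)+W(\hat x)\le2W(\mu)+1.$$

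Using (7) and $k\le2^k/320+8$, we get $Q\le320(Z+4\operatorname{run}(B)+2m+\kappa+10)$. This proves (3). □

The lower bound combines two familiar devices: a mean shift carried by rare large values [Devroye et al., 2016], and the division of a discrepancy between two adversaries [Fawzi et al., 2014]. The new step is to cover the rare values by about $\mathcal C(u)$ runs without exceeding load $2m$.

*Proof of Theorem 2.2(ii).* For $\varepsilon=1/3$ and $\operatorname{run}(B)\le J$, the right side of (3) is less than $3600J\le n_{\min}/\Lambda$. So $\mathcal C(\hat x-\mu)\le3600J$, which gives the upper bound.

For the lower bound, let $q=J/100$, so that $q\ge\max\{2m,160\}$. Choose $u$ with $\mathcal C(u)=q$ and $\|u\|_*=\Omega\sqrt q$. Write $v=Au$ and $I=I(u)$.

*Two instances.* In the first instance, $\mu=0$ and every uncorrupted message is zero.

For the second, give each worker $i$ an independent Poisson process of intensity $I_i$ on $[0,1]$. Divide this interval into $n_i$ equal *slots*, one for each message. A slot contains a point with probability $p_i=1-e^{-v_i^2}$. Let its message be $v_i/p_i$ in that case and zero otherwise. If $v_i=0$, all these messages are zero. Otherwise they are independent, with mean $v_i$ and variance $v_i^2/(e^{v_i^2}-1)\le1$. This is a valid instance with $\mu=u$.

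*Choosing a block length.* Put $F(\theta)=\sum_i(1-e^{-I_i/\theta})$. Let $\theta$ be the least positive integer for which
$$\sigma:=\theta(2m-F(\theta))\ge q.$$
This expression starts from $0$ at $\theta=0$, tends to infinity, and rises by at most $2m$ per unit of $\theta$. Hence $\sigma\le2q$. Also $2m\theta\le\sigma+\sum_iI_i\le3\Lambda q$, so $\theta\le3\Lambda q/2$.

Divide each worker's interval into $\theta$ equal blocks, and call a block *occupied* if it contains a Poisson point. The total number $O$ of occupied blocks has mean $2m\theta-\sigma$ and variance

$$\mathcal V=\theta\sum_ie^{-I_i/\theta}(1-e^{-I_i/\theta})=\theta\big(F(\theta/2)-F(\theta)\big).$$

Since $q\ge h(\theta/2,I)=(\mathcal V-\sigma)/2$, we have $\mathcal V\le4q$.

Let $G$ count the maximal strings of occupied blocks. Such a string starts at a worker's first block or just after an empty block, so $\mathbb EG\le F(\theta)+\mathcal V\le5q$. By the inequalities of Chebyshev and Markov, the event

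$$O\le2m\theta-q/2,\qquad G\le J \tag{8}$$

has probability at least $1-16/q-1/20\ge0.85$.

*The two attacks.* On (8), let $B'$ consist of the messages whose slots overlap an occupied block. Almost surely it contains every nonzero message. It has at most $J$ runs, and

$$\operatorname{load}(B')\le\frac O\theta+\frac{2G}{n_{\min}}\le2m-\frac1{3\Lambda}+\frac{2J}{n_{\min}}\le2m-\frac1{n_{\min}}.$$

Order $B'$ by worker and then by time. Let $B_0$ be its longest initial segment of load at most $m$, and let $B_1=B'\setminus B_0$. One message has load at most $1/n_{\min}$, so both parts have load at most $m$. Both have at most $J$ runs.

In the first instance, the adversary simulates the Poisson processes and writes the second instance's messages on $B_0$. In the second, it samples the processes conditionally on the data and writes zeros on $B_1$. Off (8), neither adversary acts.

The two instances are thus coupled so that the server sees the same messages with probability at least $0.85$. For $r<\|u\|_*/2$, the two failure probabilities of any estimator sum to at least $0.85>2/3$. Hence $r^*(J)\ge\|u\|_*/2=\Omega\sqrt J/20$. □

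We now turn to Algorithm 1, and no longer normalize $s$. The difficulty is that a repaired worker may inherit a corrupted value $c_i$. The next lemma bounds the total error this causes.

**Lemma 3.3.** *Under $\mathcal A_1'$ and $\mathcal A_3'$, we have $\mathbb E\operatorname{run}(B)\le\bar J$ and*
$$\mathbb E\sum_{t\in[n]\setminus B}|y_t-a_{i_t}^\top\mu|\le300\,s\sqrt{n(N+\bar J)}.$$

*Proof of Theorem 2.4(i).* Given the lemma, we follow the subgradient argument of Nemirovski et al. [2009], as adapted by Thoppe et al. Let $u_t=x_{t-1}-\mu$ and $g_t=a_{i_t}\operatorname{sign}(y_t-a_{i_t}^\top x_{t-1})$. Since the projection is nonexpansive,

$$-u_t^\top g_t\le\frac{\sqrt t}2\big(\|u_t\|^2-\|u_{t+1}\|^2\big)+\frac{\bar A^2}{2\sqrt t}.$$

Summing and using $\|u_t\|\le2D$ gives $-\sum_{t\le n}u_t^\top g_t\le(2D^2+\bar A^2)\sqrt n$.

For real $w$ and $e$, we have $w\operatorname{sign}(w-e)\ge|w|-2|e|$. Hence

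$$-u_t^\top g_t\ge\begin{cases}|a_{i_t}^\top u_t|-2|y_t-a_{i_t}^\top\mu|,&t\notin B,\\-|a_{i_t}^\top u_t|,&t\in B.\end{cases}$$

Given $\mathcal F_{t-1}$, the signed term $\pm|a_{i_t}^\top u_t|$ has mean

$$\Delta_t=\frac1N\Big(\sum_{i\notin S_t}|a_i^\top u_t|-\sum_{i\in S_t}|a_i^\top u_t|\Big)\ge\eta\|u_t\|.$$

Lemma 3.3 now gives

$$\frac1n\sum_{t=1}^n\mathbb E\Delta_t\le\frac{2D^2+\bar A^2+600s\sqrt{N+\bar J}}{\sqrt n}. \tag{9}$$

Finally, $f(x_{t-1})\le\Delta_t+2m\bar A\|u_t\|/N\le K\Delta_t$, and $f$ is convex. □

## 4 Illustrations

We now evaluate (4) in three settings. Throughout, $m$ is an integer, $J$ lies in the range of Theorem 2.2(ii), and $\asymp$ hides only universal constants.

**Identical workers**: Let $d=1$, $a_i=1$, $n_i=n/N$, and $g=N-2m$. Then

$$\mathcal C(u)=\frac{nu^2}{Ns^2}\ \sup_{x>0}\frac{g-Ne^{-x}}x.$$

The supremum is at most $\min\{g,\ g/\ln(N/g)\}$. Taking $x=\ln(eN/g)$ shows that it is at least $(1-1/e)g/\ln(eN/g)$. Therefore

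$$r^*(J)\asymp s\sqrt{\frac Jn\cdot\frac Ng\ln\frac{eN}g}.$$

With a bare honest majority, each break-in is costlier in squared error by a factor of order $N\ln N$ than with a large one.

**Matrices with the null-space condition**: Suppose $\mathcal A_2'$ holds and $u\neq0$. At the maximizing $\theta$ in (2), put $w_i=I_i/\theta$ and $r_i=(1+w_i)e^{-w_i}\in[0,1]$. Stationarity gives

$$\sum_i(1-r_i)=2m,\qquad\mathcal C(u)=\sum_iI_ie^{-w_i}\ge\frac12\sum_ir_i^2I_i.$$

The first identity shows that $\sum_ir_i|a_i^\top u|$ is at least $\|Au\|_1$ minus twice the sum of the $m$ largest $|a_i^\top u|$. As at the end of Section 3, this is at least $\max\{N\eta\|u\|,\|Au\|_1/K\}$.

Now suppose $n_{\min}\ge n/(2N)$, as eventually holds under uniform polling. The Cauchy–Schwarz inequality gives $\Lambda\le4\bar A^2/\eta^2$ and, for the norm $\|Au\|_1/N$, also $\Omega\le2Ks/\sqrt n$. The constant $K$ of the earlier analyses thus bounds the true dependence on the matrix, which is given by $\Omega$.

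**Network tomography**: Let $\operatorname{tail}(I)$ be the sum of all but the $2m$ largest entries of $I$. Then

$$\frac{\operatorname{tail}(I)}{2\ln(4m+2)}\le\Phi(I)\le\operatorname{tail}(I). \tag{10}$$

The upper bound follows from $1-e^{-x}\le\min\{1,x\}$. For the lower bound, let $t$ be the $(2m+1)$-th largest entry, which we may assume is positive. Take $\ell=\ln(4m+2)$ and $\theta=t/\ell$. The top $2m+1$ terms of $h$, together with $-2m\theta$, contribute at least $t/(2\ell)$. By concavity, each other term contributes at least $I_i/(2\ell)$.

The tomography matrix of Thoppe et al. has the seven rows $(2,c)$ with $c\in\{0,1\}^3\setminus\{0\}$. A nonzero affine function vanishes on at most four vertices of the cube, so $\mathcal A_2$ holds with $m=1$. By (4) and (10), the Euclidean minimax error is

$$r^*(J)\asymp s\sqrt{J/\gamma},\qquad\gamma=\min_{|S|=2}\lambda_{\min}\Big(\sum_{i\notin S}n_ia_ia_i^\top\Big).$$

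Since $\gamma$ is concave in $(n_i)$, this gives a convex design criterion for allocating probes to paths.

The next result, proved in Appendix B, explains why the running averages had to be replaced. On this network it applies with seven false messages in total.

**Proposition 4.1.** *Assume $\mathcal A_1'$ and $\mathcal A_4'$. Let $\tilde x_n$ be the weighted average of the two-timescale iterates over $[\lceil rn\rceil,n]$ analyzed by Thoppe et al., with $r\in(0,1)$ fixed. For every $z\in\mathcal X$, there are causal adversaries with $|S_t|\le1$ and $J_n\le N$ such that $\liminf_n\mathbb Ef(\tilde x_n)\ge f(z)$.*

## 5 Conclusions and future directions

The disguise cost (2) determines the minimax error against a moving adversary for each identifiable matrix, schedule and norm. In the setting of Thoppe et al., an online method attains the optimal dependence on the numbers of messages, workers and break-ins.

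Several limitations remain. Both estimators need a variance bound, which the two-timescale algorithm does not, and our numerical constants are large. The estimator of Theorem 2.2 is offline and uses a number of tests exponential in $d$. Its matching lower bound needs $J$ in the stated range and an adversary that sees the data. That bound also chooses each worker's noise law separately, whereas Theorem 2.4(iii) uses a causal adversary and projections of a single random vector. An equally precise characterization for each matrix under those two restrictions is left open.

## References

D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.

Y. Baraud and L. Birgé. Rho-estimators revisited: General theory and applications. *Annals of Statistics*, 46, 2018.

Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207, 2017.

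W. Bednorz and R. Łochowski. Integrability and concentration of the truncated variation for the sample paths of fractional Brownian motions, diffusions and Lévy processes. *Bernoulli*, 21, 2015.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48, 2012.

Y. Chen, S. Kar, and J. M. F. Moura. Resilient distributed parameter estimation with heterogeneous data. arXiv:1812.08902, 2018.

L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44, 2016.

R. Dorfman, N. Yehya, and K. Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. *ICML*, 2024.

H. Fawzi, P. Tabuada, and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Transactions on Automatic Control*, 59, 2014.

S. Ganesh, A. Reiffers-Masson, and G. Thoppe. Online learning with adversaries: A differential-inclusion analysis. *IEEE CDC*, 2023.

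R. Ghomrasni and R. Łochowski. The play operator, the truncated variation and the generalisation of the Jordan decomposition. arXiv:1311.6405, 2013.

X. He, X. Ren, H. Sandberg, and K. H. Johansson. How to secure distributed filters under sensor attacks. arXiv:2004.05409, 2020.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

R. Ostrovsky and M. Yung. How to withstand mobile virus attacks. *PODC*, 1991.

E. S. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.

N. Roy, V. Halder, G. Thoppe, A. Reiffers-Masson, M. Dhanakshirur, Naman, and A. Azor. Tight convergence rates for online distributed linear estimation with adversarial measurements. arXiv:2604.06282, 2026.

J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14, 1986.

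G. Thoppe, M. Dhankshiru, N. Roy, A. Reiffers-Masson, Naman, and A. Azor. Adversary-resilient distributed estimation using intermittent and heterogeneous data with application to network tomography. Preprint.

## A Detailed proof of the online convergence rate

We begin with three properties of the statistic $T_L$.

**Lemma A.1.** *Let $z$ and $z'$ have the same length, at most $L$.*

*(a) If $E$ is a union of at most $j$ index intervals, where $1\le j\le L$, then $|\sum_{k\in E}z_k|\le(T_L(z)+4)s\sqrt{Lj}$.*

*(b) We have $|T_L(z)-T_L(z')|\le\|z-z'\|_1/(s\sqrt L)$. Appending entries cannot decrease $T_L$.*

*(c) If the entries of $z$ are independent and centered with variances at most $s^2$, then $\mathbb ET_L(z)^2\le4$ and $\mathbb P(T_L(z)>5)\le1/15$.*

*Proof.* (a) By (1), $\sum_{k=p}^qz_k=b_q-b_{p-1}+\sum_{k=p}^qo_k$. So the sum over $E$ is at most $V_\lambda(z)+2j\lambda$ in absolute value. Take $\lambda=\lambda_h$ with $4^h\le j<4^{h+1}$.

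(b) Both $\operatorname{clip}_\lambda(w)$ and $w-\operatorname{clip}_\lambda(w)$ are nondecreasing in $w$. Therefore
$$|b_k-b_k'|+|o_k-o_k'|=|b_{k-1}+z_k-b_{k-1}'-z_k'|\le|b_{k-1}-b_{k-1}'|+|z_k-z_k'|.$$
Summing shows that $V_\lambda$ is 1-Lipschitz in $\ell_1$. The second claim is immediate from (1).

(c) We have $(b_{k-1}+z_k)^2=(b_k+o_k)^2\ge b_k^2+2\lambda|o_k|$. Taking expectations and summing gives $\mathbb EV_\lambda\le Ls^2/(2\lambda)$.

The Efron–Stein inequality [Steele, 1986] states that $\operatorname{Var}g(z)\le\frac12\sum_k\mathbb E(g(z)-g(z^{(k)}))^2$, where $z^{(k)}$ has its $k$-th entry resampled independently. With the Lipschitz bound, it gives $\operatorname{Var}V_\lambda\le Ls^2$.

Thus the $h$-th ratio in $T_L$ has mean at most $1/2$ and variance at most $4^{-h}$. It follows that $\mathbb E(T_L-1/2)_+^2\le\sum_h4^{-h}\le4/3$, which implies both claims. □

*Proof of Lemma 3.3.* Write $R=\operatorname{run}(B)$. Each run requires its own break-in, so $R\le J_n$. Also $\mathbb ER\le\mathbb E|B|\le nm/N$. Hence $\mathbb ER\le\bar J$. Below, a message is *honest* if it is not in $B$.

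*Epochs and cycles.* An *epoch* of worker $i$ consists of its messages between two successive emptyings of $z_i$. A message that raises an alarm is the last one of its epoch. Let $L_e$ be the value of $L_i$ when epoch $e$ starts. A *cycle* is a maximal sequence of consecutive epochs of one worker with $L_e=1,2,4,\dots$. All sums below range over epochs started by time $n$, and only messages up to time $n$ are counted.

If a cycle has $\ell$ messages, its last epoch has $L_e\le\ell$, because all earlier epochs were completed. Consequently,

$$\sum_{e\text{ in the cycle}}\sqrt{L_e}\le(2+\sqrt2)\sqrt\ell,\qquad\sum_{\text{all }e}L_e\le2n. \tag{11}$$

Let $\tau_e$ be the value of $T_{L_e}$ on the errors $\xi_t$ at the $L_e$ consecutive polls of that worker beginning with $e$. We take all $L_e$ of these errors, regardless of alarms, corruptions, or the horizon.

Whether an epoch starts at time $t$, its value $L_e$, and the honesty of its first message are all determined by $\mathcal F_{t-1}$ and $i_t$. Given this information, the errors defining $\tau_e$ are independent and centered, with variances at most $s^2$. So Lemma A.1(c) applies to $\tau_e$ conditionally on the start of $e$.

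*Error within an epoch.* Suppose the honest messages of epoch $e$, belonging to worker $i$, form $j_e\ge1$ intervals. At each honest message that raises no alarm and has $L_e\geq2$, the output error $c_i-a_i^\top\mu$ is the same. It equals $\xi_t$ minus the appended residual. The residuals accepted without an alarm have $T_{L_e}\le18$. Applying Lemma A.1(a) to them and to the errors bounds the total absolute output error at these messages by $(26+\tau_e)s\sqrt{L_ej_e}$.

An honest message that raises an alarm, or that forms an epoch with $L_e=1$, has output error $|\xi_t|\le(\tau_e+4)s\sqrt{L_e}$. Thus the total error at honest messages of $e$ is at most

$$s\zeta_e\sqrt{L_ej_e},\qquad\zeta_e=30+2\tau_e.$$

The conditional second moment of $\zeta_e$ is at most $34^2$.

Let $\chi_e$ indicate that the first message of $e$ is honest, and write $j_e=\chi_e+j_e'$. Each interval counted by $j_e'$ immediately follows a distinct run, so $\sum_ej_e'\le R$. Put $\Gamma=\sum_e\chi_e\sqrt{L_e}$. Conditioning, the Cauchy–Schwarz inequality and (11) give

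$$\mathbb E\sum_e\zeta_e\sqrt{L_ej_e}\le34\,\mathbb E\Gamma+\Big(\mathbb E\sum_e\zeta_e^2L_e\Big)^{1/2}(\mathbb ER)^{1/2}\le34\Big(\mathbb E\Gamma+\sqrt{2n\bar J}\Big). \tag{12}$$

*Bounding $\mathbb E\Gamma$.* Entirely corrupted cycles contribute nothing to $\Gamma$. At most $2R$ cycles contain both honest and corrupted messages, and at most $N$ cycles are unfinished. By (11) and Cauchy–Schwarz, these contribute at most $(2+\sqrt2)\sqrt{n(N+2R)}$.

Every remaining cycle is entirely honest and ends with an alarm. Its last epoch $e$ has $L_e\ge2$, since the residual is zero when $L_e=1$. Let $e'$ be the preceding epoch, and suppose $\tau_e,\tau_{e'}\le5$. During $e$, the value $c_i$ is the mean of the messages of $e'$, so Lemma A.1(a) gives $|c_i-a_i^\top\mu|\le9s\sqrt{2/L_e}$. By Lemma A.1(b), the test statistic then never exceeds $5+9\sqrt2<18$, contradicting the alarm.

So $\tau_e>5$ or $\tau_{e'}>5$. The cycle's contribution to $\Gamma$ is at most $(2+\sqrt2)\sqrt{L_e}\le5\sqrt{L_{e'}}$. All such cycles therefore contribute at most
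$$5\sum_e\chi_e\sqrt{L_e}\,\mathbb 1\{\tau_e>5\},$$
whose expectation is at most $\mathbb E\Gamma/3$. Since $\Gamma\le2n$, we may rearrange to get

$$\mathbb E\Gamma\le\tfrac32(2+\sqrt2)\sqrt{n(N+2\bar J)}\le5.13\sqrt{2n(N+\bar J)}.$$

Substituting in (12) and using $34\cdot6.13\sqrt2<300$ completes the proof. □

*Proof of Theorem 2.4(ii).* Define

$$\rho=20\Big[s+2D\bar A+\frac{\bar A}\eta\big(2D^2+\bar A^2+850s\big)\Big],\qquad w_i=\sum_{t\in P_i}(Y_t-a_i^\top\bar x_n).$$

Obtain $\hat w$ from $w$ by zeroing as few entries as possible, largest in magnitude first, so that $\|\hat w\|\le\rho\sqrt n$. With $G=A^\top A/N$, set

$$x_n^+=\bar x_n+(nG)^{-1}A^\top\hat w.$$

Note that $G\succeq\eta^2\mathrm{Id}$, that $\|Au\|_1/N\le\|G^{1/2}u\|$, and that $K\le1+\bar A/\eta$.

Since $\|G^{-1/2}A^\top\|=\sqrt N$, we have $f(x_n^+)\le f(\bar x_n)+\rho\sqrt{N/n}$. If $\bar J>N$, the claim follows from (5) and Markov's inequality.

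Now let $\bar J\le N$, and define $w_i^\circ=\sum_{t\in P_i}\xi_t-n_ia_i^\top(\bar x_n-\mu)$. This vector differs from $w$ in at most $R=\operatorname{run}(B)$ entries. Using $\mathbb E\sum_i(n_i-n/N)^2\le n$ and then (9), we get

$$\mathbb E\|w^\circ\|\le s\sqrt n+2D\bar A\sqrt n+\frac{\bar An}{\sqrt N}\,\mathbb E\|\bar x_n-\mu\|\le\frac{\rho\sqrt n}{20}.$$

So the event $\mathcal E=\{\|w^\circ\|\le\rho\sqrt n\}$ has probability at least $0.95$. On $\mathcal E$, zeroing the entries where $w\ne w^\circ$ would suffice, so at most $R$ entries are zeroed. Then $\hat w-w^\circ$ has at most $2R$ nonzero entries, and $\|\hat w-w^\circ\|_1\le2\rho\sqrt{2Rn}$.

Finally,

$$nG(x_n^+-\mu)=\sum_ta_{i_t}\xi_t+\sum_t(G-a_{i_t}a_{i_t}^\top)(\bar x_n-\mu)+A^\top(\hat w-w^\circ).$$

The first sum has expected norm at most $\bar As\sqrt n$. The matrix in the second has expected Frobenius norm at most $\bar A^2\sqrt n$, and $\|\bar x_n-\mu\|\le2D$. Therefore

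$$\mathbb E\big[f(x_n^+)\mathbb 1_{\mathcal E}\big]\le\frac{\bar A}{\eta\sqrt n}\Big(s+2D\bar A+2\rho\sqrt{2\bar J}\Big).$$

Markov's inequality at level $0.05$ gives the claim. □

## B Attacks by a causal adversary

*Proof of Theorem 2.4(iii).* Let $p=J/(3n)$. After a translation, we may assume that $0,u\in\mathcal X$, where $\|u\|=s\sqrt p/\bar A$.

In the first instance there is no attack, and $X$ equals $u/p$ with probability $p$ and $0$ otherwise. Its mean is $u$, and $\operatorname{Var}(a_i^\top X)\le s^2$.

In the second instance, $X\equiv0$. Divide the workers into $m$ groups of size at most $2N/m$. Each group has a token, whose position is the worker held by the adversary. Let $\pi$ place the token at each worker of its group with probability $p$, and leave it idle otherwise. This is a distribution because $2Np/m\le2/3$. Draw the tokens independently from $\pi$. When worker $i$ is polled, the token of its group acts as follows.

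- If it is at $i$, the adversary sends $a_i^\top u/p$ and redraws the token from $\pi$.
- Otherwise the honest message is $0$, after which the token jumps to $i$ with probability $p$.

Condition on the past polls and on which of them hit a token. We claim that the tokens remain independent with law $\pi$. This is clear after a hit. After a miss at $i$, each position $j\ne i$, including the idle one, has conditional probability $\pi(j)/(1-p)$. The jump restores this to $\pi(j)$ and gives position $i$ probability $p$.

Every poll is therefore a hit with conditional probability $p$, whichever worker is polled. So the server's observations have the same law in both instances. Moreover, $\mathbb EJ_n\le Np+2np\le J$.

For any estimate, the losses in the two instances sum to at least $\|Au\|_1/N\ge\eta s\sqrt p/\bar A$. In one instance, the loss is at least half of this with probability at least $1/2$. Since $2\sqrt3\le4$, the claim follows. □

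*Proof of Proposition 4.1.* Choose signs $\epsilon_i$ with $\epsilon_ia_i^\top(z-\mu)=|a_i^\top(z-\mu)|$, and put $g=N^{-1}\sum_i\epsilon_ia_i$. Then $f(x)\ge g^\top(x-\mu)$ for all $x$, with equality at $z$.

The adversary visits the workers in turn. It holds worker $i$ until that worker is polled, sends $\epsilon_iM_n$, and moves on. With probability tending to one, all $N$ false messages arrive by time $k=\lceil rn\rceil$.

Choose $M_n$ large enough that, with probability tending to one, these messages dominate the running averages throughout $[k,n]$. Then the sign used for worker $i$ equals $\epsilon_i$ at all these times, for every point of $\mathcal X$. On this event, the iterates agree with

$$x_{t+1}'=\Pi_{\mathcal X}\big(x_t'+\alpha_t\epsilon_{i_{t+1}}a_{i_{t+1}}\big),\qquad x_k'=x_k,\qquad\alpha_t=(t+1)^{-1/2}.$$

Expanding $\|x_{t+1}'-z\|^2$ and summing shows that the $\alpha_t$-weighted average $\tilde x_n'$ satisfies

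$$\mathbb E\,g^\top(z-\tilde x_n')\le\frac{2D^2+\frac12\bar A^2\sum_{t=k}^n\alpha_t^2}{\sum_{t=k}^n\alpha_t}\longrightarrow0.$$

Since $\mathcal X$ is bounded, $\mathbb Ef(\tilde x_n)\ge\mathbb E\,g^\top(\tilde x_n'-\mu)-o(1)\ge f(z)-o(1)$. □
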